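\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\barg}{\bar{g}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{TRSVR Revisited: A Short Convergence Proof via the Mean Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global convergence theorem of Fang, Zheng and Lavaei for TRSVR, a trust-region method driven by stochastic variance-reduced gradients (SVRG). The Cauchy decrease condition keeps each step close to the SVRG step. As a result, the descent inequality contains a favorable term, the squared norm of the conditional mean of the step, and this term pays for the variance accumulated over an inner loop. The proof consists of two elementary estimates and uses no Lyapunov function, recursive weights, or exponential bound. It covers the whole parameter range of the theorem, allows gradient-dependent Hessian approximations, and gives the absolute constant $v_0=1/16$ for every $\mu_0\in(0,1]$.
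\end{abstract}

\section{Introduction}

This paper concerns the finite-sum problem
\begin{equation}\label{problem}
\min_{\bx\in\mathbb{R}^d} f(\bx):=\frac1N\sum_{i=1}^N f_i(\bx),
\end{equation}
whose components are smooth but need not be convex. For large $N$, a full gradient is expensive. SVRG \citep{JZ13} computes one only occasionally and uses it to correct the mini-batch gradients in between.

\citet{FZL26} combine this estimator with trust-region steps in a method called TRSVR. Their main result (Theorem~4.5 there) says that the method retains the nonconvex convergence rate of SVRG, even if the Hessian approximation is indefinite and depends on the current sample. Such dependence makes the step biased, so the theory of SVRG does not apply directly.

Their proof follows the scheme of \citet{Reddi16}. It adds to $f$ a multiple of the squared distance to the reference point, defines the multipliers by a backward recursion with a free parameter, solves the recursion, and tunes the parameters to control its exponential growth. This leads us to ask:
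\begin{center}
\textit{Does the convergence of TRSVR follow directly from the decrease of $f$,\\ for all parameters that the theorem admits?}
\end{center}

We show that it does. Our contributions are the following.
\begin{enumerate}
\item We derive the theorem from two short estimates, one for a single step and one for an inner loop. Both involve the conditional mean of the step, and substituting one into the other proves the result. No lemma of \citet{FZL26} is used.

\item We obtain $v_0=1/16$ for all $\mu_0,\mu_1,\gamma\in(0,1]$. The original theorem is stated for batch sizes $b=\mu_1N^\gamma$. Its written proof takes $\mu_1=1$, and its formula for $v_0$ is positive only when $\mu_0=\mathcal{O}(b^{-1/2})$, for fixed smoothness and Hessian bounds. Our argument needs neither restriction.
\end{enumerate}

\textbf{Notation.} Vector norms are Euclidean, matrix norms are spectral, and $[N]=\{1,\dots,N\}$. Step $s$ of outer loop $k$ starts at $\bx_{k,s}$, and $g_{k,s}=\nabla f(\bx_{k,s})$. The expectation $\E_{k,s}$ is conditional on the entire history before the mini-batch of that step is drawn.

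\section{Related Work}

\noindent\textbf{Stochastic trust-region methods.}
\citet{CS22} analyze a second-order trust-region method whose radius is determined by a stochastic gradient, without function values. A variance-reduced trust-region method appears in \citet{Zheng24}, a precursor of \citet{FZL26}. The algorithm and the convergence theorem studied here are those of the latter paper. We are not aware of a subsequent proof of that theorem.

\noindent\textbf{Variance reduction techniques.}
The $\mathcal{O}(N+N^{2/3}/\epsilon)$ sample complexity of nonconvex SVRG is due to \citet{Reddi16} and \citet{AH16}. Both use the variance estimate \eqref{variance} below. \citet{AH16} also sum the variance over an inner loop and absorb a fraction of the sum into itself, as we do. Their route passes through sub-epochs and weighted mirror-descent inequalities. \citet{LL18} avoid a Lyapunov function for proximal SVRG by proving a decrease of the objective over each inner loop. These results concern first-order steps.

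\noindent\textbf{Separating mean and noise.}
Two devices in our proof are standard in distributed optimization. One is to apply the polarization identity to the gradient and the expected update. The other is to split a sum of updates into conditional means and martingale differences. Both occur in \citet{Lian15}, and the second is also Lemma~4 of \citet{Karimireddy20}. Keeping a squared step length in the descent inequality is likewise central to the analysis of PAGE \citep{PAGE21}. What we add is the observation that the Cauchy condition alone, through \eqref{close} below, lets these devices handle biased trust-region steps.

\section{Algorithm Design}

We recall TRSVR. Its inputs are a point $\bx_{0,0}$, a parameter $\alpha>0$, and integers $b\in[N]$ and $S\ge1$. Outer loop $k=0,1,\dots$ first computes the full gradient $g_{k,0}$. For $s=0,\dots,S-1$, it then draws a mini-batch $I_{k,s}$ of size $b$ and forms
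\[
\barg_{k,s}=g_{k,0}+\frac1b\sum_{i\in I_{k,s}}\big(\nabla f_i(\bx_{k,s})-\nabla f_i(\bx_{k,0})\big).
\]
Given a Hessian approximation $H_{k,s}$, the step $\Delta\bx_{k,s}$ is a feasible point of
\[
\min_{\Delta\bx}\ m(\Delta\bx)=\barg_{k,s}^T\Delta\bx+\tfrac12\Delta\bx^TH_{k,s}\Delta\bx
\quad\text{s.t.}\quad\|\Delta\bx\|\le\alpha\|\barg_{k,s}\|
\]
whose model value is at most that of the Cauchy point. The updates are $\bx_{k,s+1}=\bx_{k,s}+\Delta\bx_{k,s}$ and $\bx_{k+1,0}=\bx_{k,S}$.

By definition, the Cauchy point minimizes $m$ on the segment from $0$ to $-\alpha\barg_{k,s}$. Hence
\begin{equation}\label{cauchy}
\|\Delta\bx_{k,s}\|\le\alpha\|\barg_{k,s}\|,\qquad m(\Delta\bx_{k,s})\le m(-\alpha\barg_{k,s}).
\end{equation}
We use nothing else about the step. In particular, $H_{k,s}$ may depend on the current mini-batch in any way.

\section{Algorithm Analysis}

We work in the setting of \citet{FZL26}.

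\begin{assumption}\label{a1}
The iterates stay in an open convex set on which $f\ge f_{\inf}$ and every $\nabla f_i$ is $L$-Lipschitz. Moreover, $\|H_{k,s}\|\le\kappa_H$ for all $k$ and $s$.
\end{assumption}

\begin{assumption}\label{a2}
Given the history, $I_{k,s}$ is a uniform sample of size $b$ from $[N]$, drawn with or without replacement. In particular, $\E_{k,s}[\barg_{k,s}]=g_{k,s}$.
\end{assumption}

\begin{remark}
The sampling assumption displayed in \citet{FZL26} mentions only unbiasedness, but the proof of their variance bound uses independent draws (through their Lemma~A.2). Assumption~\ref{a2} makes this explicit. Appendix~\ref{appB} treats unbiasedness alone. There our proof still works with $\mu_0=1/b$, and an example shows that universal constants are impossible.
\end{remark}

\subsection{Main theorem}

\begin{theorem}[Global Convergence]\label{main}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Take any $\mu_0,\mu_1,\gamma\in(0,1]$, and suppose that
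\[
b=\mu_1N^\gamma,\qquad \alpha=\frac{\mu_0b}{2(L+2\kappa_H)N^\gamma},\qquad S\le\frac{N^{3\gamma/2}}{\mu_0b}.
\]
Then, for every $K\ge0$ and with $v_0=1/16$,
\begin{equation}\label{rate}
\E\left[\frac1{(K+1)S}\sum_{k=0}^K\sum_{s=0}^{S-1}\|g_{k,s}\|^2\right]
\le\frac{2(L+\kappa_H)(\E[f(\bx_{0,0})]-f_{\inf})}{(K+1)S\mu_0\mu_1v_0}.
\end{equation}
\end{theorem}

Theorem~4.5 of \citet{FZL26} asserts \eqref{rate} for some $\mu_0,v_0\in(0,1)$, under the stronger requirements
\[
\alpha\le1,\qquad S\le\Bigg\lfloor\frac{N^{3\gamma/2}}{\mu_0\big(b+\frac{\mu_0L^2b}{2(L+2\kappa_H)}\big)}\Bigg\rfloor.
\]
It is therefore contained in Theorem~\ref{main}. Since $v_0$ does not depend on $\mu_1$, the sample complexity of SVRG follows for batch sizes down to $b=1$.

\begin{corollary}\label{cor}
In Theorem~\ref{main}, take $\gamma=2/3$, $\mu_0=1$, any integer $1\le b\le N^{2/3}$, and $S=\lfloor N/b\rfloor$. After $\mathcal{O}(N+N^{2/3}/\epsilon)$ component gradient evaluations, a uniformly chosen iterate $\bx$ satisfies $\E\|\nabla f(\bx)\|^2\le\epsilon$. The implied constant is independent of $b$.
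\end{corollary}

\subsection{Analysis outline}

We state the two estimates and deduce the theorem from them. Their proofs are in Appendix~\ref{appA}.

We may take $\bx_{0,0}$ to be deterministic, since a random starting point can be conditioned on and integrated out at the end. Then every iterate is a bounded random vector, by \eqref{cauchy} and the inequality $\|\barg_{k,s}\|\le\|g_{k,0}\|+L\|\bx_{k,s}-\bx_{k,0}\|$. All expectations below are thus finite.

Fix an outer loop and omit the index $k$. Define the rescaled step, its conditional mean, and the rescaled radius parameter by
\[
u_s=-\Delta\bx_s/\alpha,\qquad p_s=\E_s[u_s],\qquad \beta=(L+2\kappa_H)\alpha.
\]
The first lemma shows that a long mean step contributes to the decrease of $f$.

\begin{lemma}[Reduction Along the Mean Step]\label{descent}
Under Assumptions~\ref{a1} and~\ref{a2},
\[
f(\bx_s)-\E_s[f(\bx_{s+1})]\ge\frac\alpha2\Big(\|g_s\|^2+\|p_s\|^2-\beta\,\E_s\|\barg_s\|^2\Big).
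\]
\end{lemma}

The second lemma shows that, over an inner loop, the first two terms outweigh the third. Put
\[
G=\sum_{s=0}^{S-1}\E\|g_s\|^2,\qquad P=\sum_{s=0}^{S-1}\E\|p_s\|^2,\qquad W=\sum_{s=0}^{S-1}\E\|\barg_s\|^2.
\]

\begin{lemma}[Inner-Loop Second Moment]\label{moment}
Under Assumptions~\ref{a1} and~\ref{a2}, if $\beta\le\frac12$ and $8\beta^3S^2\le b$, then $\beta W\le\frac34(G+P)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
The parameters satisfy $\beta=\mu_0b/(2N^\gamma)\le\frac12$ and $8\beta^3S^2\le\mu_0b\le b$. Sum Lemma~\ref{descent} over $s$ and apply Lemma~\ref{moment}:
\[
\E[f(\bx_{k,0})-f(\bx_{k+1,0})]\ge\frac\alpha2(G+P-\beta W)\ge\frac\alpha8\,G.
\]
Summing over $k$ gives
\[
\sum_{k=0}^K\sum_{s=0}^{S-1}\E\|g_{k,s}\|^2\le\frac8\alpha\big(f(\bx_{0,0})-f_{\inf}\big).
\]
Since $8/\alpha=16(L+2\kappa_H)/(\mu_0\mu_1)\le32(L+\kappa_H)/(\mu_0\mu_1)$, this proves \eqref{rate}.
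\end{proof}

\section{Discussion and Future Work}

The mean step is what lets a direct argument reach the whole theorem. The cruder estimate $\E\|\bx_s-\bx_0\|^2\le\alpha^2SW$, which uses only the trust-region radius, leads to $W\le G+(L^2\alpha^2S^2/b)W$. This suffices when $\mu_1$ is close to $1$. For small $\mu_1$, however, the coefficient of $W$ can be of order $1/\mu_1$, and the inequality says nothing. In our estimate \eqref{distance}, the factor $S$ multiplies only $P$, which Lemma~\ref{descent} supplies at no cost.

The proof treats curvature as a perturbation of the SVRG step. Like the original analysis, it shows that the Hessian approximation preserves the rate, and it does not quantify any benefit from an accurate Hessian. Explaining the gains observed in the experiments of \citet{FZL26} would require a different argument.

\section{Conclusion}

The convergence of TRSVR follows from a descent inequality that retains the mean step and a second-moment bound for one inner loop. Together they show that $f$ itself decreases in expectation from one reference point to the next whenever $\beta\le1/2$ and $8\beta^3S^2\le b$. These two conditions hold throughout the parameter range of the original theorem.

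\appendix

\section{Proofs for TRSVR}\label{appA}

\begin{proof}[Proof of Lemma~\ref{descent}]
In terms of $u_s$, the conditions \eqref{cauchy} read
\[
\|u_s\|\le\|\barg_s\|,\qquad 2\barg_s^T(\barg_s-u_s)\le\alpha\big(\barg_s^TH_s\barg_s-u_s^TH_su_s\big).
\]
Therefore
\begin{equation}\label{close}
\|\barg_s-u_s\|^2\le2\barg_s^T(\barg_s-u_s)\le2\kappa_H\alpha\|\barg_s\|^2.
\end{equation}
Since $g_s-p_s=\E_s[\barg_s-u_s]$, Jensen's inequality gives $\|g_s-p_s\|^2\le2\kappa_H\alpha\,\E_s\|\barg_s\|^2$. By the Lipschitz continuity of $\nabla f$,
\begin{align*}
f(\bx_s)-\E_s[f(\bx_{s+1})]
&\ge\alpha\,g_s^Tp_s-\frac{L\alpha^2}2\,\E_s\|u_s\|^2\\
&=\frac\alpha2\Big(\|g_s\|^2+\|p_s\|^2-\|g_s-p_s\|^2-L\alpha\,\E_s\|u_s\|^2\Big).
\end{align*}
The two subtracted terms in parentheses sum to at most $\beta\,\E_s\|\barg_s\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{moment}]
The error $\barg_s-g_s$ is the mini-batch average of the vectors
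\[
z_i=\nabla f_i(\bx_s)-\nabla f_i(\bx_0)-(g_s-g_0),
\]
which sum to zero over $[N]$. Centering does not increase a mean square, so $\frac1N\sum_i\|z_i\|^2\le L^2\|\bx_s-\bx_0\|^2$. Two different draws have expected inner product $0$ with replacement, and $-\sum_i\|z_i\|^2/(N(N-1))\le0$ without. Hence
\begin{equation}\label{variance}
\E_s\|\barg_s\|^2=\|g_s\|^2+\E_s\|\barg_s-g_s\|^2\le\|g_s\|^2+\frac{L^2}b\|\bx_s-\bx_0\|^2.
\end{equation}

Next, write $(\bx_0-\bx_s)/\alpha=\sum_{j<s}p_j+\sum_{j<s}(u_j-p_j)$. The first sum has second moment at most $SP$, by Cauchy--Schwarz. The terms of the second are martingale differences, hence orthogonal, and $\E\|u_j-p_j\|^2\le\E\|u_j\|^2\le\E\|\barg_j\|^2$. Its second moment is therefore at most $W$. The inequality $\|a+c\|^2\le4\|a\|^2+\frac43\|c\|^2$ now gives
\begin{equation}\label{distance}
\E\|\bx_s-\bx_0\|^2\le\alpha^2\big(4SP+\tfrac43W\big).
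\end{equation}

The hypotheses imply $(\beta^2S)^2=\beta\cdot\beta^3S^2\le b/16\le b^2/16$. Take expectations in \eqref{variance}, insert \eqref{distance}, sum over $s$, and use $L\alpha\le\beta$:
\[
\beta W\le\beta G+\frac{4\beta^3S^2}b\,P+\frac{4\beta^2S}{3b}\,\beta W\le\frac12G+\frac12P+\frac13\,\beta W.
\]
Rearranging proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $D=(L+\kappa_H)(\E[f(\bx_{0,0})]-f_{\inf})$. Since $S\ge N/(2b)$, we have $S\mu_1\ge N^{1/3}/2$. The right side of \eqref{rate} is then at most $\epsilon$ for $K=\lfloor64D/(N^{1/3}\epsilon)\rfloor$. Each outer loop costs at most $N+2bS\le3N$ evaluations, so the total is at most $3N+192DN^{2/3}/\epsilon$.
\end{proof}

\section{The role of the sampling assumption}\label{appB}

This appendix is not needed for Theorem~\ref{main}. It describes what happens when Assumption~\ref{a2} is weakened to $\E_{k,s}[\barg_{k,s}]=g_{k,s}$.

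\noindent\textbf{The bound persists for $\mu_0\le1/b$.}
Lemma~\ref{descent} and \eqref{distance} are unaffected. Every mini-batch satisfies $\|\barg_s-g_0\|\le L\|\bx_s-\bx_0\|$, and $\E_s\|\barg_s-g_s\|^2\le\E_s\|\barg_s-g_0\|^2$. Thus \eqref{variance} and Lemma~\ref{moment} hold with $1$ in place of $b$. If $\mu_0\le1/b$, then $8\beta^3S^2\le\mu_0b\le1$, and \eqref{rate} follows as before with $v_0=1/16$.

\noindent\textbf{Universal constants do not exist.}
Fix any $\mu_0\in(0,1]$ and $v_0>0$. Take $d=L=\mu_1=1$, $\kappa_H=0$, $\gamma=1/2$, and $N=b^2$ with $b\ge4$ even. Then $\alpha=\mu_0/2$, the step is $-\alpha\barg_s$, and $S=\lfloor\sqrt b/2\rfloor$ is admissible both here and in the original theorem.

Let $\delta=\alpha/16$ and $f_i(x)=\frac12(\delta\pm\frac12)x^2$, with each sign used by half of the indices, so that $f(x)=\delta x^2/2$. At each step, choose a sign $\sigma_s$ by a fair coin and draw the whole mini-batch uniformly from the corresponding half. Each sampled index is uniform on $[N]$, so the gradient estimates are unbiased. Starting from $x_0=1$, the quantity $y_s=1-x_s$ obeys
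\[
y_{s+1}=(1-\alpha\delta-\alpha\sigma_s/2)\,y_s+\alpha\delta.
\]
It follows that $y_s\ge0$, $y_1=\alpha\delta$, and
\[
\E[y_{s+1}^2]\ge\big((1-\alpha\delta)^2+\alpha^2/4\big)\E[y_s^2]\ge(1+\alpha^2/8)\,\E[y_s^2].
\]
Moreover, $g_s^2=\delta^2(1-y_s)^2\ge\delta^2(y_s^2/2-1)$. For $K=0$, the left side of \eqref{rate} therefore tends to infinity as $b\to\infty$, while the right side tends to zero.

\end{document}
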